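# Bounded Invertibility and Spectral Consistency for Differenced Wavelet Processes: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** McGonigle, Killick and Nunes estimate the wavelet spectrum of a trending time series from its first differences. Their theory rests on a theorem that a rescaled bias operator $P$ has a bounded inverse for the Haar and Shannon wavelets. In this article, we prove that theorem in a few lines. For the Haar wavelet, $P-4I$ is a Gram matrix of indicator functions, and for the Shannon wavelet it is diagonal and non-negative. We then derive their consistency rate directly, without the asymptotic theory of thresholding. A separate short argument extends both results to all Daubechies wavelets, a case they left open.

*Keywords:* Autocorrelation wavelets, differencing, Gram matrix, locally stationary time series, wavelet spectrum.

## 1 Introduction

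The mean and the autocovariance of a time series often change together, and each complicates estimation of the other. One model for such data is

$$X_t=\mu(t/T)+\epsilon_t,\qquad 0\le t<T, \tag{1.1}$$

with $\mu$ a Lipschitz trend and $\epsilon_t$ a locally stationary wavelet (LSW) process in the sense of Nason et al. (2000). McGonigle et al. (2022), henceforth MKN, estimate the spectrum of $\epsilon_t$ by differencing the data, smoothing the wavelet periodogram, and undoing the resulting mixing of scales. The last step requires a certain operator $P$ to have a bounded inverse. This is their Theorem 3.4, and their Theorem 3.5 deduces the rate of convergence of the estimator.

For undifferenced data, bounded invertibility was proved by Nason et al. (2000) for the Haar and Shannon wavelets; see also Van Bellegem and von Sachs (2008). MKN credit Cardinali and Nason (2017) with the extension to Daubechies wavelets. These results do not transfer directly, because differencing suppresses low frequencies.

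The only earlier proof for $P$ that we know is that of MKN, which follows Nason et al. (2000). In the Haar case, it evaluates lagged inner products by summing piecewise quadratics. It then applies a spectral theorem for Toeplitz operators (Reichel and Trefethen, 1992) and minimises a symbol over the unit circle. In the Shannon case, it evaluates Fourier integrals and expands the result in a Maclaurin series. The consistency proof additionally uses moment expansions from Nason et al. (2000), a thresholding theorem of Neumann and von Sachs (1995), and exponential decay of the entries of $P^{-1}$.

Our approach is to difference the Haar autocorrelation wavelets before taking inner products. They become step functions, so the entries of $P$ can be read off and the bound $P\ge 4I$ is visible without spectral theory. The Shannon case needs only $\sin x\ge 2x/\pi$ on $[0,\pi/2]$. For consistency, we sum the error over all scales, so that only the norm of $P^{-1}$ matters. We also use the exact moment generating function of a Gaussian quadratic form in place of asymptotic normality.

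Section 2 fixes the model and notation. Section 3 states the two theorems and their extension to other wavelets, and Section 4 concludes. Proofs are in the appendix, where Section A.1 contains the whole proof of the invertibility theorem.

## 2 Wavelets and Model Formulation

We number scales by $j=1,2,\dots$, so our $j$ is $-j$ in MKN. We write $\nabla a(t)=a(t)-a(t-1)$ and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on the model and the choice of wavelets.

### 2.1 Autocorrelation Wavelets

Let $\psi_j=(\psi_{j,k})_{k\in\mathbb Z}$ be the discrete wavelet at scale $j$, a real unit vector. Its autocorrelation wavelet is $\Psi_j(\tau)=\sum_k\psi_{j,k}\psi_{j,k-\tau}$, and we let $f_j$ denote the Fourier transform of $\Psi_j$. If $u$ is the squared modulus of the low-pass transfer function, then $0\le u\le1$ and, as in Nason et al. (2000),

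$$u(\omega)+u(\omega+\pi)=1,\qquad f_1=2(1-u),\qquad f_{j+1}(\omega)=2u(\omega)f_j(2\omega). \tag{2.1}$$

In particular, $0\le f_j\le 2^j$ and $\langle f_j\rangle=1$.

The Haar vector $\psi_j$ consists of $2^{j-1}$ entries equal to $2^{-j/2}$, followed by $2^{j-1}$ entries equal to $-2^{-j/2}$. Counting overlaps gives

$$\Psi_j(\tau)=\begin{cases}1-3|\tau|2^{-j},&|\tau|\le 2^{j-1},\\ |\tau|2^{-j}-1,&2^{j-1}\le|\tau|\le 2^j,\\ 0,&|\tau|\ge 2^j.\end{cases} \tag{2.2}$$

For the Shannon wavelet, $f_j$ equals $2^j$ on the band $2^{-j}\pi<|\omega|\le 2^{1-j}\pi$ and vanishes elsewhere in $[-\pi,\pi]$.

### 2.2 Model Definition

**Definition 2.1** (MKN). Let $T=2^J$. A *Gaussian trend-LSW process* has the form

$$X_t=\mu(t/T)+\sum_{j\ge1}\sum_{m\in\mathbb Z}w_{j,m}\,\psi_{j,m-t}\,\xi_{j,m},$$

where $\mu$ is Lipschitz and the $\xi_{j,m}$ are independent standard normal variables. The amplitudes satisfy $|w_{j,m}-W_j(m/T)|\le C_j/T$ for functions $W_j$ with Lipschitz constants $L_j$, where

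$$\sup_z\sum_jW_j(z)^2<\infty,\qquad\sum_j2^jL_j<\infty,\qquad\sum_jC_j<\infty.$$

The *evolutionary wavelet spectrum* is $S_j=W_j^2$.

The calculations of MKN disregard truncation of the wavelet filters at the ends of the sample, and so do ours. Precisely, we continue $\mu$ and the $W_j$ as constants on either side of $[0,1]$, and let $t$ and $m$ range over $\mathbb Z$.

## 3 Spectral Estimation via Differencing

### 3.1 Bounded Invertibility for Haar and Shannon Wavelets

Put $\rho(\omega)=4\sin^2(\omega/2)$. The bias operator of MKN (their $D^1$) and its rescaled version have entries

$$D_{jl}=\sum_\tau\nabla\Psi_j(\tau)\,\nabla\Psi_l(\tau)=\langle\rho f_jf_l\rangle,\qquad P_{jl}=2^{(j+l)/2}D_{jl}.$$

The following is their Theorem 3.4, with one explicit constant for both wavelets.

**Theorem 3.1.** *For the Haar and Shannon wavelets, $P$ is a bounded symmetric operator on $\ell^2(\mathbb N)$ and $P\ge4I$. Hence $P$ is positive definite and $\|P^{-1}\|\le1/4$.*

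### 3.2 Smoothing and Consistency

For $1\le l\le J$ and $0\le k<T$, define the wavelet coefficients of the differenced series and the rescaled periodogram by

$$d_{l,k}=\sum_t\nabla X_t\,\psi_{l,k-t},\qquad I^l_k=2^{l/2}d_{l,k}^2.$$

Smoothing uses an orthonormal basis $\{\psi'_{rs}\}$ of $L^2[0,1]$, generated by a compactly supported, right-continuous wavelet $\psi'$ of bounded variation. The basis is adapted to the boundary as in Cohen et al. (1993). The coarsest level $r_0$ is fixed, and level $r_0-1$ denotes the scaling functions. We use these standard properties:

- Level $r$ has $O(2^r)$ members. Each is supported on an interval of length $O(2^{-r})$, and has supremum and total variation $O(2^{r/2})$.
- For $r\ge r_0$, all members have integral zero. All but $O(1)$ of them are *interior*, meaning that they equal $2^{r/2}\psi'(2^rz-s)$ with support in $[0,1]$.

Choose a finest level $r_1$ with $T^{1/3}\lesssim2^{r_1}\le T/2$. This allows any $2^{r_1}=o(T)$ as in MKN, subject to the lower bound that is implicit in their rate. With the threshold of MKN, set

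$$\hat v^l_{rs}=\frac1T\sum_{k=0}^{T-1}I^l_k\,\psi'_{rs}(k/T),\qquad \lambda^l_{rs}=\operatorname{Var}(\hat v^l_{rs})^{1/2}\log T,$$

$$\hat I^l(z)=\sum_{r\le r_1}\sum_s\hat v^l_{rs}\,\mathbb I\big(|\hat v^l_{rs}|>\lambda^l_{rs}\big)\,\psi'_{rs}(z).$$

The corrected estimator is

$$\widehat S_j(z)=2^{j/2}\sum_{l=1}^J(P^{-1})_{jl}\,\hat I^l(z). \tag{3.1}$$

**Theorem 3.2.** *For a Gaussian trend-LSW process built on the Haar or Shannon wavelet,*

$$\sum_{j=1}^J2^{-j}\,\mathbb E\int_0^1\big(\widehat S_j(z)-S_j(z)\big)^2dz=O\big(T^{-2/3}\log^{4/3}T\big).$$

*The same holds if $P^{-1}$ in (3.1) is replaced by the inverse of the leading $J\times J$ block $P_J$.*

Keeping a single term gives the bound $O(2^jT^{-2/3}\log^2T)$ of MKN's Theorem 3.5. Periodised bases and translation-invariant denoising are treated in Remark 2 of the appendix.

### 3.3 Other Wavelet Families

MKN leave other wavelets for future work. The question matters in practice, since their software uses a Daubechies wavelet with four vanishing moments by default (McGonigle et al., 2025). The identities (2.1) alone are enough to give a lower bound.

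**Theorem 3.3.**

*(a) Suppose that $u$ is not almost everywhere equal to $1/2$. Then there is $\delta>0$ such that $x^\top Px\ge\delta\|x\|^2$ for all finitely supported $x$.*

*(b) For every Daubechies wavelet, $P$ is bounded with bounded inverse, and Theorem 3.2 holds.*

The hypothesis in (a) is necessary, since $u\equiv1/2$ gives $f_j\equiv1$ for all $j$. Theorem 3.3 is not used in proving Theorems 3.1 and 3.2.

## 4 Concluding Remarks

For the Haar and Shannon wavelets, the positivity of $P$ can be seen directly from its entries. For general wavelets, it follows from the quadrature mirror identity. The consistency theorem then needs only the norm of $P^{-1}$, one bound on the differenced filters, and Gaussian calculations. Like the theorem of MKN, it concerns thresholds based on the true variances. We have not analysed estimated thresholds, or the boundary rules used in software.

## Appendix A: Proofs of Results

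### A.1 Proof of Theorem 3.1

*Haar wavelet.* Since $\Psi_j$ is even, $D_{jl}$ is twice the sum over $\tau\ge1$. By (2.2), $\nabla\Psi_j$ equals $-3\cdot2^{-j}$ on $(0,2^{j-1}]$, equals $2^{-j}$ on $(2^{j-1},2^j]$, and vanishes beyond. Hence

$$D_{jj}=2\cdot2^{j-1}(9+1)4^{-j}=10\cdot2^{-j}.$$

If $l>j$, then $\nabla\Psi_l$ is the constant $-3\cdot2^{-l}$ on $(0,2^j]$, where $\nabla\Psi_j$ sums to $-1$. So $D_{jl}=6\cdot2^{-l}$, and

$$P=4I+6G,\qquad G_{jl}=2^{-|j-l|/2}.$$

The matrix $G$ is the Gram matrix of the vectors $e_j=2^{-j/2}\mathbb I_{\{1,\dots,2^j\}}$, so $G\ge0$. It is bounded because its row sums are bounded.

*Shannon wavelet.* The bands are disjoint, so $P$ is diagonal, and $P_{jj}$ is the average of $4^j\rho$ over the $j$th band. Since $4\omega^2/\pi^2\le\rho(\omega)\le\omega^2$ on $[-\pi,\pi]$, we have $4\le P_{jj}\le4\pi^2$. ∎

*Remark 1.* The Haar entries of $P$ were first found by MKN, whose Toeplitz calculation gives the constant $22-12\sqrt2$. The theorem does not need this value, but it is easily recovered. Let $z_m$ be $2^{(m-1)/2}$ times the value of $\sum_jx_je_j$ on $(2^{m-1},2^m]$. Then $\|z\|^2\le x^\top Gx$ and $x_m=\sqrt2z_m-z_{m+1}$. Thus $G\ge(\sqrt2+1)^{-2}I$, which gives $P\ge(22-12\sqrt2)I$.

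### A.2 Proof of Theorem 3.2

Besides Theorem 3.1, we use the bound

$$\rho f_j\lesssim2^{-j}. \tag{A.1}$$

For the Haar wavelet, $\rho f_j\le\|\nabla\psi_j\|_1^2=16\cdot2^{-j}$. For the Shannon wavelet, (A.1) follows from $\rho\le\omega^2$. Since $0\le f_j\le2^j$ and $\langle f_j\rangle=1$, it implies

$$\rho f_lf_j\lesssim1,\qquad 0\le D_{lj}\lesssim2^{-\max(j,l)}. \tag{A.2}$$

Put $\tilde S_j=2^{-j/2}S_j$ and $\Lambda=P\tilde S$, so that $\Lambda_l=2^{l/2}\sum_jD_{lj}S_j$. Let $M_j=\sup|W_j|+C_j$. Then $|w_{j,m}|\le M_j$, and $\sum_jM_j^2<\infty$ because $M_j\le|W_j(1/2)|+L_j+C_j$. Hence (A.2) gives, for all $l\ge1$,

$$\sup|\Lambda_l|+\operatorname{Lip}(\Lambda_l)\lesssim2^{-l/2}. \tag{A.3}$$

**Lemma A.1.** *For $l\le J$ and real $b_0,\dots,b_{T-1}$,*

$$\operatorname{Var}\Big(\sum_kb_kI^l_k\Big)\lesssim\sum_kb_k^2,\qquad\max_k\big|\mathbb EI^l_k-\Lambda_l(k/T)\big|\lesssim T^{-1/2}\log T.$$

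*Proof.* Write

$$d_{l,k}=a_k+\sum_{j,m}K_{lj}(m-k)\,w_{j,m}\,\xi_{j,m},\qquad K_{lj}(n)=\sum_t\psi_{l,t}(\psi_{j,n+t}-\psi_{j,n+t+1}).$$

By Cauchy–Schwarz, the trend term satisfies $a_k^2\le\sum_t\{\mu(t/T)-\mu((t-1)/T)\}^2\lesssim T^{-1}$. The Fourier transform of $K_{lj}$ has squared modulus $\rho f_lf_j$, so $\sum_nK_{lj}(n)^2=D_{lj}$. By (A.2), the covariance matrix $\Gamma$ of $(d_{l,k})_k$ obeys

$$\|\Gamma\|\le\sum_jM_j^2\sup(\rho f_lf_j)\lesssim1,\qquad\Gamma_{kk}\le\sum_jM_j^2D_{lj}\lesssim2^{-l}.$$

With $B=\operatorname{diag}(b_k)$, the variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}\Big(\sum_kb_kd_{l,k}^2\Big)=2\operatorname{tr}(B\Gamma B\Gamma)+4a^\top B\Gamma Ba\le4\|\Gamma\|\sum_kb_k^2(\Gamma_{kk}+a_k^2)\lesssim2^{-l}\sum_kb_k^2.$$

This is the first claim. For the second, the model assumptions give

$$\Big|\mathbb Ed_{l,k}^2-\sum_jD_{lj}S_j(k/T)\Big|\le a_k^2+\frac2T\sum_jM_j\sum_nK_{lj}(n)^2\{C_j+L_j\min(|n|,T)\}.$$

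As $2^{l/2}\le T^{1/2}$, it suffices to show that $\sum_nK_{lj}(n)^2\min(|n|,T)\lesssim\log T$. For a compactly supported wavelet, $K_{lj}$ is supported on $|n|\lesssim2^{\max(j,l)}$, so the sum is $O(1)$ by (A.2). For the Shannon wavelet, $K_{lj}=0$ unless $j=l$. The transform $(1-e^{i\omega})f_l$ of $K_{ll}$ has total variation $O(1)$, so $|K_{ll}(n)|\lesssim1/|n|$, and the sum is $O(\log T)$. ∎

The next lemma is an oracle inequality in the style of Donoho and Johnstone (1994). The moment generating function bound in its proof is standard; compare Laurent and Massart (2000).

**Lemma A.2.** *Let $Q$ be a polynomial of degree at most two in a Gaussian vector, with mean $\theta$ and variance $\sigma^2$. Then, for $T\ge2$,*

$$\mathbb E\big(Q\,\mathbb I(|Q|>\sigma\log T)-\theta\big)^2\lesssim\min(\theta^2,\sigma^2\log^2T)+\sigma^2T^{-0.68}.$$

*Proof.* We may assume $\sigma>0$. Diagonalising, write $Z=(Q-\theta)/\sigma$ as $\sum_i\{\alpha_i(\zeta_i^2-1)+\beta_i\zeta_i\}$, with independent standard normal $\zeta_i$ and $\sum_i(2\alpha_i^2+\beta_i^2)=1$. For $|t|<1/\sqrt2$,

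$$\log\mathbb Ee^{tZ}=\sum_i\Big\{-t\alpha_i-\tfrac12\log(1-2t\alpha_i)+\frac{t^2\beta_i^2}{2(1-2t\alpha_i)}\Big\}\le\frac{t^2}{2(1-\sqrt2|t|)}.$$

In particular, $\mathbb Ee^{0.7|Z|}\lesssim1$.

The thresholding error is always at most $\sigma(|Z|+\log T)$, which proves the lemma when $|\theta|>0.02\,\sigma\log T$. Otherwise, $Q$ is retained only if $|Z|>0.98\log T$. The risk is then at most

$$\theta^2+\sigma^2\,\mathbb E\big[Z^2\,\mathbb I(|Z|>0.98\log T)\big]\lesssim\theta^2+\sigma^2T^{-0.68},$$

since $0.7\times0.98>0.68$. ∎

*Smoothing error.* Fix $l\le J$, and put $\nu=T^{-1}\log^2T$, $v_{rs}=\int\Lambda_l\psi'_{rs}$ and $\theta_{rs}=\mathbb E\hat v^l_{rs}$. By (A.3) and Lemma A.1,

$$|v_{rs}|\lesssim2^{-l/2-3r/2},\qquad\operatorname{Var}(\hat v^l_{rs})\lesssim T^{-1}.$$

We also claim that

$$\sum_{r\le r_1}\sum_s(\theta_{rs}-v_{rs})^2\lesssim\nu\log T. \tag{A.4}$$

By Lemma A.1, replacing $\mathbb EI^l_k$ by $\Lambda_l(k/T)$ changes $\theta_{rs}$ by $O(2^{-r/2}\nu^{1/2})$, which contributes $O(\nu)$ per level. What remains is the error of a Riemann sum. This is at most $T^{-1}$ times the total variation of $\Lambda_l\psi'_{rs}$, and so is $O(2^{r/2}/T)$.

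For an interior wavelet we can do better. Its sum over the grid is zero, by Poisson summation, because $2^r\le T/2$ and the Fourier transform of $\psi'$ vanishes on $4\pi\mathbb Z$. We may therefore subtract a constant from $\Lambda_l$, which reduces the error to $O(2^{-r/2}/T)$. The Riemann errors thus contribute $O(\sum_{r\le r_1}2^r/T^2)=O(T^{-1})$, proving (A.4).

There are $O(T)$ empirical coefficients. Parseval's identity, Lemma A.2 and (A.4) now give

$$\begin{aligned}\mathbb E\int_0^1(\hat I^l-\Lambda_l)^2&\lesssim\sum_{r\le r_1}\min(2^{-l-2r},2^r\nu)+\sum_{r>r_1}2^{-l-2r}+\nu\log T+T^{-0.68}\\&\lesssim2^{-l/3}\nu^{2/3}+T^{-0.68},\end{aligned}$$

where the first sum is split at $2^{3r}=2^{-l}/\nu$. As $0.68>2/3$, summing over $l$ yields

$$\sum_{l\le J}\mathbb E\int_0^1(\hat I^l-\Lambda_l)^2\lesssim\nu^{2/3}. \tag{A.5}$$

*Correction.* Since $\tilde S=P^{-1}\Lambda$, at each $z$ we have

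$$\sum_{j\le J}2^{-j}(\widehat S_j-S_j)^2\le\|P^{-1}\|^2\Big\{\sum_{l\le J}(\hat I^l-\Lambda_l)^2+\sum_{l>J}\Lambda_l^2\Big\}.$$

The last sum is $O(T^{-1})$ by (A.3), so (A.5) proves the first assertion.

For the second, $\|P_J^{-1}\|\le\|P^{-1}\|$ because $P$ is positive definite. Moreover, the $l$th entry of $P_J(\tilde S_j)_{j\le J}$ differs from $\Lambda_l$ by $2^{l/2}\sum_{j>J}D_{lj}S_j\lesssim2^{l/2}/T$. The squares of these differences sum to $O(T^{-1})$, so (A.5) applies again. ∎

*Remark 2.* In a periodised basis, $O(1)$ functions per level wrap around the boundary, and their coefficients satisfy only $|v_{rs}|\lesssim2^{-l/2-r/2}$. They add $O(\nu\log T+2^{-l-r_1})$ to the smoothing error at scale $l$, so the theorem holds provided $2^{r_1}\gtrsim T^{2/3}$. The constants are uniform over cyclic shifts by multiples of $1/T$. By convexity, the theorem then also holds for the translation-invariant average of Coifman and Donoho (1995).

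### A.3 Proof of Theorem 3.3

*Part (a).* We construct test functions whose pairings with the $f_j$ are triangular. Choose $\gamma>0$ so small that

$$p(\omega)=(1-2u(\omega))\,\mathbb I\big(\operatorname{dist}(\omega,\pi\mathbb Z)\ge\gamma\big)$$

is not almost everywhere zero, and put $\eta=(1-u)p$. Both $p$ and $1-2u$ change sign under a shift by $\pi$, so each is orthogonal to every bounded $\pi$-periodic function. In particular, $\kappa:=\langle\eta\rangle=\langle p^2\rangle/2>0$, and for bounded $2\pi$-periodic $g$,

$$\langle2u(\omega)g(2\omega)\rangle=\langle2(1-u(\omega))g(2\omega)\rangle=\langle g\rangle.$$

Let $b_{jm}=\langle f_j(\omega)\eta(2^{m-1}\omega)\rangle$. With (2.1), the last display gives $b_{j+1,m+1}=b_{jm}$, and $b_{1m}=\kappa$ for $m>1$. (Eckley and Nason (2005) use a related recursion along diagonals to compute inner products of autocorrelation wavelets.) Since $u(1-u)$ is $\pi$-periodic, we also have

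$$b_{11}=2\kappa-2\langle u(1-u)p\rangle=2\kappa,\qquad b_{j1}=2\langle u(1-u)p\,f_{j-1}(2\,\cdot)\rangle=0\quad(j>1).$$

Thus $b_{jm}$ equals $\kappa$, $2\kappa$ or $0$ according as $j<m$, $j=m$ or $j>m$.

Given $x$, put $F=\sum_j2^{j/2}x_jf_j$, so that $x^\top Px=\langle\rho F^2\rangle$. Let $y_m=\sum_{j\le m}2^{j/2}x_j$, with $y_0=0$. As $|\eta|\le1$ and $\eta$ vanishes on $(-\gamma,\gamma)$,

$$\kappa|2y_m-y_{m-1}|=\big|\langle F(\omega)\eta(2^{m-1}\omega)\rangle\big|\le R_m:=\int_{\gamma2^{-m}\le|\omega|\le\pi}|F|.$$

The sequence $R_m$ is non-decreasing, so induction gives $|y_m|\le R_m/\kappa$. Hence $2^{m/2}|x_m|\le2R_m/\kappa$.

We finish with the usual proof of Hardy's inequality. By Cauchy–Schwarz,

$$R_m^2\le4\gamma^{-1/2}2^{m/2}\int_{\gamma2^{-m}\le|\omega|\le\pi}|\omega|^{3/2}F^2.$$

Therefore

$$\|x\|^2\lesssim\sum_m2^{-m}R_m^2\lesssim\int_{-\pi}^{\pi}|\omega|^{3/2}F^2\sum_{m:\,\gamma2^{-m}\le|\omega|}2^{-m/2}\,d\omega\lesssim\int_{-\pi}^{\pi}\omega^2F^2\lesssim x^\top Px.$$

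*Part (b).* It suffices to prove (A.1). Indeed, (A.2) then gives $|P_{jl}|\lesssim2^{-|j-l|/2}$, so $P$ is bounded. Part (a) bounds its inverse, and Section A.2 applies unchanged.

The Daubechies wavelet with $N$ vanishing moments has

$$u(\omega)=\cos^{2N}(\omega/2)\,q(\sin^2(\omega/2)),\qquad q(y)=\sum_{k<N}\binom{N-1+k}{k}y^k.$$

Its scaling function $\phi$ satisfies the classical estimate (Daubechies, 1992, Section 7.1)

$$|\hat\phi(\xi)|\lesssim(1+|\xi|)^{-N+\log_4q(3/4)}.$$

Now $u(\pi/2)=1/2$ gives $q(1/2)=2^{N-1}$, so $q(3/4)\le3^{N-1}$ and the exponent is at most $-1$. Also $|\hat\phi(2\omega)|^2=u(\omega)|\hat\phi(\omega)|^2$, and $|\hat\phi|$ is bounded below on $[-\pi,\pi]$ because $u>0$ on $(-\pi,\pi)$. By (2.1), for $0<|\omega|\le\pi$,

$$f_j(\omega)\le2^j\prod_{i=0}^{j-2}u(2^i\omega)=2^j\,\frac{|\hat\phi(2^{j-1}\omega)|^2}{|\hat\phi(\omega)|^2}\lesssim2^{-j}\omega^{-2}.$$

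Since $\rho\le\omega^2$, this gives (A.1). ∎
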